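\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Linear-Time Limits for Recovering a Hidden Community}
\author{Claude}
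\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a hidden community can be recovered by algorithms that run in linear time and sublinear space. The input is the unsorted edge list of a random graph on $n$ vertices, with edge probability $p$ inside a community of size $K\approx\rho n$ and $q$ elsewhere, where $\log n\ll nq=n^{o(1)}$. An algorithm has adaptive random access to the $N$ edges. It may take $O(N)$ steps and keep $o(N)$ bits, and is otherwise arbitrary. We prove, without any complexity assumption, that belief propagation attains the smallest asymptotic mean-square error in this class, for all but countably many values of the signal-to-noise ratio $\lambda=K^2(p-q)^2/(nq)$. In the limit $\rho\to0$, weak recovery within these resources is possible if $\lambda>1/e$ and impossible if $\lambda<1/e$, although it is information-theoretically possible for every $\lambda>0$. The main tool is a locality lemma: a linear-time program can test the edges against the community only to the extent that the community can be estimated from a small sample of the program's own run.
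\end{abstract}

\section{Introduction}

In many inference problems on networks, the data determine a hidden structure at signal levels where no fast algorithm is known to find it. A basic example is the search for one densely connected group of vertices. Its information limits were found by Hajek, Wu and Xu \cite{HWX17}, who asked whether efficient algorithms can reach them when the group is small. We study the Bernoulli case of their model.

\begin{definition}[Hidden Community Model]
Let $C^*$ be a uniformly random $K$-subset of $[n]$, with indicator vector $\xi$. Given $C^*$, pairs of vertices are joined independently, with probability $p$ if both lie in $C^*$ and $q$ otherwise. The input is the list of the $N$ edges in uniformly random order. The entries of the list are called \emph{records}, and their addresses are called \emph{positions}.
\end{definition}

Let $\lambda=K^2(p-q)^2/(nq)$. When $K/n$ is small and $p/q\to1$, exhaustive search recovers almost all of $C^*$ once $\lambda$ exceeds about $4(K/n)\log(n/K)$ \cite{HWX17}. Belief propagation needs $\lambda>1/e$ \cite{Mon15,HWX18}. Each of its iterations takes linear time and can be run with a few numbers of memory per vertex. We compare it with every algorithm that has comparable resources.

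\begin{definition}[Time- and Space-Bounded Program]
A \emph{$(T,S)$-program} has $S$ bits of memory. At each of $T$ steps it chooses a position as a function of its memory, \emph{probes} the record there, and updates its memory. Its output $v\in[0,1]^n$ is a function of the final memory. All these functions are arbitrary. They may depend on the step, on $n,K,p,q,N$, and on a random string independent of the input.
\end{definition}

This is the general branching program model. It contains every random-access machine with read-only input, running time $T$ and $S$ bits of workspace. It allows the access pattern to depend on the data, and it allows records to be read repeatedly and in any order. The question addressed in this paper is the following: \emph{Can any algorithm with linear running time and sublinear memory do better than belief propagation?} We show that none can. In particular, $1/e$ is the exact threshold for a class of algorithms that is defined by its resources alone.

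The proof compares a program with a genie who knows $C^*$ apart from one vertex $i$, and who tests $i$ by counting its edges into $C^*$. We show that the program's run is informative only about the part of this count that comes from an available estimate $u$ of $\xi$. The other part, which comes from $\xi-u$, behaves like independent noise. To handle repeated reads we sample short intervals of the run on a sequence of ever finer time scales. A martingale argument accounts for one more read at each scale. The outcome is that the quality of all available estimates obeys the fixed-point inequality of belief propagation. That quality changes gradually along the run, so it cannot pass the first stable fixed point.

\subsection{Related Work}

The constant $1/e$ appears in the work of Deshpande and Montanari \cite{DM15} on hidden cliques. Earlier evidence that it is a barrier is of three kinds.
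\begin{itemize}
\item \emph{Algorithms of a prescribed form.} Local algorithms fail for $\lambda<1/e$ \cite{Mon15,HWX18}, and so do low-degree polynomials \cite{SW25}. In Gaussian models, approximate message passing is optimal among first-order methods \cite{CMW20} and, under a stability condition, among polynomials of degree $o(n)$ \cite{FJSW26}. These are the closest earlier results. They have sharp constants, but they do not constrain a general program, even one that runs in linear time.
\item \emph{Reductions.} Hardness of detection and recovery follows from versions of the planted clique conjecture \cite{HWX15,BJ23}. These results cover polynomial time, but they are conditional and do not identify the constant.
\item \emph{Streaming lower bounds.} Unconditional memory bounds for detecting planted structures are proved in \cite{RWYZ21,GHPS26}. They concern algorithms that read the input sequentially, and they are not sharp in the constant.
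\end{itemize}

Time--space lower bounds for general programs with short outputs were obtained by Beame, Jayram and Saks \cite{BJS01}, Ajtai \cite{Ajt02}, and Beame, Saks, Sun and Vee \cite{BSSV03}, for problems such as element distinctness and quadratic forms. From these papers and \cite{BRS93} we take the idea of cutting a run into blocks, and fixing the memory between blocks and the access pattern. Their arguments then isolate a small part of the input. A sharp statistical threshold requires us to account for almost all of it.

We also use three known probabilistic ideas: the pinning argument \cite{Mon08,RT12}, decorrelation by a weak Gaussian observation \cite{Eld20,EM22}, and McLeish's product form of the central limit theorem \cite{McL74}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ones$ for the all-one vector. For a tuple $I$ of vertices, $x_I$ is the corresponding subvector of $x$. For a set $E$ of positions, $A_E$ is the adjacency matrix of the edges stored in $E$. We put $D=nq$.

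\section{Overview of Main Results}

\subsection{Background on Belief Propagation and Assumptions}

\begin{assumption}\label{ass}
As $n\to\infty$, we have $p>q$,
\[
K/n\to\rho\in(0,1),\qquad \frac{K^2(p-q)^2}{nq}\to\lambda\in(0,\infty),\qquad \frac{D}{\log n}\to\infty,\qquad D=n^{o(1)}.
\]
\end{assumption}

Thus $N=(1/2+o(1))nD$ with high probability. Define
\[
\delta=\frac{p(1-q)}{q(1-p)}-1,\qquad \kappa=\frac{\lambda}{\rho^2},\qquad\text{so that}\quad \delta^2D\to\kappa .
\]
For $x\sim{\rm Bern}(\rho)$ and an independent $g\sim\calN(0,1)$, let
\[
\psi(\gamma)=\E\big[\E[x\mid \gamma x+\sqrt\gamma\, g]^2\big].
\]
This function is continuous and increasing, with $\psi(0)=\rho^2$ and $\psi<\rho$. The iterates of belief propagation are described by the recursion $\gamma\mapsto\kappa\psi(\gamma)$ started at zero. Let
\[
\gamma_-=\min\{\gamma\ge0:\kappa\psi(\gamma)=\gamma\},\qquad
\gamma_+=\inf\{\gamma\ge0:\kappa\psi(\gamma)<\gamma\}.
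\]
Both are fixed points, the recursion converges to $\gamma_-$, and $\gamma_-\le\gamma_+<\kappa\rho$. For fixed $\rho$, the intervals $(\gamma_-,\gamma_+)$ belonging to different $\lambda$ are disjoint. Hence $\gamma_-=\gamma_+$ for all but countably many $\lambda$.

\subsection{Optimal Estimation Error}

\begin{theorem}\label{thm}
Suppose Assumption \ref{ass} holds, and let $\epsilon>0$. There is an algorithm with running time $O(nD)$ and $O(n\log n)$ bits of memory whose output satisfies
\[
\limsup_{n\to\infty}\frac1n\E\|v-\xi\|^2\le\rho-\psi(\gamma_-)+\epsilon .
\]
Conversely, if $T=O(nD)$ and $S=o(nD)$, then the output of any $(T,S)$-program satisfies
\begin{equation}\label{eq:main}
\Prob\Big\{\ip{v}{\xi}\le\|v\|\sqrt{n\psi(\gamma_+)}+\epsilon n\Big\}\to1 .
\end{equation}
In particular, $\liminf_{n\to\infty}\frac1n\E\|v-\xi\|^2\ge\rho-\psi(\gamma_+)$.
\end{theorem}

The first part is a standard analysis of belief propagation. The converse is the contribution of this paper.

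\subsection{Weak Recovery}

\begin{corollary}[The threshold $1/e$]\label{cor}
Suppose Assumption \ref{ass} holds.
If $\lambda>1/e$, $\epsilon>0$ and $\rho\le\rho_0(\lambda,\epsilon)$, then an algorithm with time $O(nD)$ and $O(n\log n)$ bits of memory returns $\widehat C$ with $\E|\widehat C\triangle C^*|\le\epsilon K$ for all large $n$.

If $\lambda<1/e$ and $\rho<1-e\lambda$, then any $K$-set $\widehat C$ returned by a program with $T=O(nD)$ and $S=o(nD)$ satisfies
\[
\Prob\big\{|\widehat C\cap C^*|\le 2K\sqrt{\rho/(1-\rho)}\big\}\to1 .
\]
\end{corollary}
See Appendix \ref{app:cor} for the proof.

\begin{remark}
The converse applies to the best program for each $n$. By a diagonal argument, one can therefore let $K/n\to0$ and $T/(nD)\to\infty$ at suitably slow rates, with any given $n\log n\ll S\ll nD$. In that regime weak recovery, meaning $|\widehat C\triangle C^*|=o(K)$, is information-theoretically possible for every $\lambda>0$ \cite[Corollary 1]{HWX17}. For $(T,S)$-programs it is possible if $\lambda>1/e$ and impossible if $\lambda<1/e$.
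\end{remark}

\begin{remark}
The question in \cite{HWX17} concerns polynomial time, and in that generality it is not settled here. Our constants also deteriorate too quickly to reach $K\asymp n/\log n$. The proof uses the random order of the list. It thus gives a lower bound for lists in worst-case order, but not for lists that have been sorted by vertex.
\end{remark}

Section \ref{sec:prelim} sets up the objects used in the converse. Section \ref{sec:local} proves the locality lemma, and Section \ref{sec:proof} proves Theorem \ref{thm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{A Weak Gaussian Side Channel}

\begin{lemma}\label{lem:side}
Let $\calG$ be a $\sigma$-field, let $B$ be a standard Brownian motion in $\reals^n$ independent of $(\calG,\xi)$, and let $y_z=z\xi+B_z$. Fix $s>0$.

\emph{(a)} Let $u=\E[\xi\mid\calG,y_s]$. For a $\calG$-measurable matrix $H$, a $\calG$-measurable vector $h$ and $d\ge2$,
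\[
\E\|H(\xi-u)\|^2\le s^{-1}\E\|H\|_F^2,\qquad \E|\ip{h}{\xi-u}|^d\le C_d\,s^{-d/2}\,\E\|h\|^d .
\]

\emph{(b)} Let $\mu=s^{-1}\int_s^{2s}\E[\xi\mid\calG,y_{[0,z]}]\,dz$. For all $\theta\in\reals^n$,
\[
\E\big[e^{\ip{\theta}{\xi-\mu}}\mid\calG,y_s\big]\le e^{2\|\theta\|^2/s},\qquad
\Prob\{\ip{\mu}{\xi}<\|\mu\|^2-n^{2/3}\}\le2e^{-sn^{1/3}/8}.
\]
\end{lemma}
The proof is in Appendix \ref{app:side}.

\subsection{Colors, Blanks and Buckets}

Fix a program with $T=O(nD)$ and $S=o(nD)$. By averaging we may fix its random string. The constructions below belong to the analysis and are not seen by the program. They depend on a large integer $L$. Put
\[
s=L^{-2},\qquad M=L^5,\qquad M'=M+L(L+1).
\]
Until Section \ref{sec:proof}, $L$ is fixed and $n\to\infty$.

Give each position an independent uniform \emph{color} among $M'$ colors. The colors $1,\dots,M$ are called \emph{main}. The others are divided among $L+1$ \emph{monitors} $a=0,\dots,L$, each of which gets $L$ colors.

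Independently mark the position holding the edge $\{i,l\}$ as \emph{blank} with probability $1/(2+2\delta\xi_i\xi_l)$. Given $\xi$ and $N$, the probability of a colored and marked list is proportional to a product of edge weights. The weight of a blank edge is $q/(2M'(1-q))$, wherever the edge lies.

Fix a partition of the vertex pairs into \emph{buckets} with sizes between $\sqrt n$ and $2\sqrt n$. A position is \emph{crowded} if its record shares a bucket with another record. The expected number of crowded positions is $O(D^2\sqrt n)$. We shall use the following fact:
\begin{equation}\label{eq:move}
\text{\emph{moving uncrowded blank records within their buckets preserves the probability of the list.}}
\end{equation}

Let $A_r$ be the adjacency matrix of the edges of color $r$, let $A_r^{\rm b}$ be that of the blank edges of color $r$, and let $\bar A=\sum_{r\le M}A_r$. With probability $1-O(n^{-10})$, we have $nD/3\le N\le nD$, all degrees are at most $2D$, all degrees within a color are at most $2D/M'$, and
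\begin{equation}\label{eq:spec}
\Big\|A_r^{\rm b}-\frac{q}{2M'}\ones\ones^\top\Big\|\le C\sqrt{D/M'},\qquad
\Big\|\bar A-\frac{Mq}{M'}\ones\ones^\top\Big\|\le C\sqrt D ,
\end{equation}
where $C$ does not depend on $L$. This follows from Chernoff bounds, from $K(p-q)=O(\sqrt D)$, and from \cite[Theorem 5.2]{LR15}. That theorem states that if edges are independent with probabilities at most $d/n$, where $d\ge\log n$, then $\|A-\E A\|=O(\sqrt d)$ with probability at least $1-n^{-10}$.

\subsection{The Transcript and the Monitors}\label{sec:monitors}

Cut the run into $m$ \emph{blocks} of equal length, and each block into \emph{batches} of $\lceil n/D\rceil$ probes. The constant $m$ is chosen at the end of Section \ref{sec:local}. After padding, $T\le tnD$ for a constant $t$ that does not depend on $m$. We identify the time axis with $[0,1]$.

The \emph{transcript} is the following sequence of symbols.
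\begin{itemize}
\item The first symbol gives $N$ and the set of crowded positions. If $N\notin[nD/3,nD]$, or if more than $n^{2/3}$ positions are crowded, it is instead a failure flag and the transcript ends. This has probability $o(1)$.
\item Then, for each block in turn, there is one symbol per batch, giving the \emph{set} of positions probed in that batch. These are followed by the memory at the end of the block, one bit per symbol.
\end{itemize}
Let $\Pi_j$ consist of the first $j$ symbols. A batch symbol takes $\exp(O((n/D)\log D))$ values, and there are $O(D^2)$ batches. Hence
\begin{equation}\label{eq:count}
\text{each symbol takes $e^{o(n)}$ values, and there are $e^{o(nD\log n)}$ possible prefixes.}
\end{equation}

Each color has its own \emph{sample}, which is a random union of blocks. The samples are i.i.d., with a law chosen at the end of Section \ref{sec:local}. The \emph{view} of a color at time $j$ consists of its positions, their marks and records, its sample, and the records that $\Pi_j$ shows to have been probed during its sample.

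Monitor $a$ has an independent uniform number $\ell_a\in\{0,\dots,L-1\}$ and a side channel $y^a_z=z\xi+B^a_z$, $z\le2s$, with independent noise. Let $\calG^a_j$ be generated by $\Pi_j$, $\ell_a$, and the views at time $j$ of the first $\ell_a$ colors of the monitor. Its estimate at time $j$ is
\[
\mu_j^a=\frac1s\int_s^{2s}\E[\xi\mid\calG_j^a,y^a_{[0,z]}]\,dz .
\]
Fix constants $\gamma\in(\gamma_+,\kappa\rho)$ and $\alpha$ with
\begin{equation}\label{eq:alpha}
\psi(\gamma)<\alpha<\gamma/\kappa .
\end{equation}
By the definition of $\gamma_+$, we can take $\alpha$ arbitrarily close to $\psi(\gamma_+)$. Let $\tau_a$ be the first $j$ with $\|\mu_j^a\|^2\ge\alpha n$, or $\infty$ if there is none. An \emph{alarm} occurs if one of $\tau_1,\dots,\tau_L$ is finite. Let $\tau$ be their minimum in that case, and the length of the transcript otherwise. Write $\Pi=\Pi_\tau$ for the stopped transcript. Monitor $0$ takes no part in stopping, so $\Pi$ does not depend on $B^0$.

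Our goal is to show that an alarm is unlikely.

\section{Locality of Linear-Time Programs}\label{sec:local}

An \emph{observer} is a $\sigma$-field $\calF$ generated by the following: $\Pi$; the vector $y^0_s$; some function of the colors, marks, samples and numbers $\ell_a$; and the records at a set of positions determined by $\Pi$ and that function. A set $E$ of positions is \emph{free} for $\calF$ if
\begin{itemize}
\item $E$ is determined by $\Pi$ and that function, and its records are included in $\calF$;
\item every position in $E$ is blank, uncrowded and of a main color, and $\Pi$ does not show it as probed during a sample of monitors $1,\dots,L$.
\end{itemize}
If the transcript fails, only the empty set is free. A random variable is \emph{$E$-invariant} if it is unchanged whenever the records in $E$ are moved within their buckets in a way that leaves $\Pi$ unchanged. For a union $J$ of blocks, $\calR(J)$ denotes the records that $\Pi$ shows to have been probed during $J$.

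We first treat an observer who sees every block that probes $E$.

\begin{lemma}\label{lem:base}
Let $E$ be free for $\calF$. Let $J_0$ be a fixed union of blocks such that $\calF$ includes $\calR(J_0)$ and $\Pi$ shows no probe of $E$ outside $J_0$. Then, uniformly over these choices and over $E$-invariant random vectors $Z$,
\[
\big|\E\ip{Z}{A_E(\xi-\E[\xi\mid\calF])}\big|=o(1)\,\big(nD\,\E\|Z\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\calI$ be the $\sigma$-field of $E$-invariant events. Let $\Phi$ be the set of placements of the records of $E$ in their buckets that produce $\Pi$. By \eqref{eq:move}, the records of $E$ are uniform on $\Phi$ given $\calI$.

A placement produces $\Pi$ exactly when every block, started from its recorded memory, reproduces its recorded symbols. Indeed, the first symbol is unaffected by the placement. Given the symbols, so are the views of monitors $1,\dots,L$, and hence so is $\tau$. The condition for a block involves only the records at its recorded positions. It follows that $\Phi$ is determined by $\Pi$, the buckets of $E$, and the part of $\calR(J_0)$ outside $E$.

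Let $\calF^-\subset\calI$ be obtained from $\calF$ by replacing the records of $E$ by their buckets. Since $\Phi$ is $\calF^-$-measurable, these records are independent of $\calI$ given $\calF^-$. Therefore $u=\E[\xi\mid\calF]=\E[\xi\mid\calF^-]$ is $E$-invariant. Moreover, $H=\E[A_E\mid\calI]$ is $\calF$-measurable and does not involve $y^0_s$. By Lemma \ref{lem:side}(a),
\[
|\E\ip{Z}{A_E(\xi-u)}|=|\E\ip{Z}{H(\xi-u)}|\le\big(\E\|Z\|^2\;\E\|H\|_F^2/s\big)^{1/2}.
\]

It remains to show that $\E\|H\|_F^2=o(nD)$. Let $f$ be the fraction of all placements that lie in $\Phi$. For each possible prefix $\pi$, \eqref{eq:move} gives $\E[\ones_{\{\Pi=\pi\}}/f]\le1$. By \eqref{eq:count} and Jensen's inequality, $\E\log(1/f)=o(nD\log n)$.

For $e\in E$, let $b_e$ be the size of its bucket, and let $w_e$ be the largest atom of the law of its record given $\calI$. That law has entropy at most $\log2+(1-w_e)\log b_e$. Subadditivity of entropy gives
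\[
\sum_{e\in E}w_e\log b_e\le|E|\log2+\log(1/f).
\]
The buckets of $E$ are distinct, so $\|H\|_F^2\le2\sum_ew_e$. The claim follows because $b_e\ge\sqrt n$.
\end{proof}

Next we show that a short piece of the run cannot concentrate on few vertices.

\begin{lemma}\label{lem:spread}
Let $m'$ divide $m$, and cut time into $m'$ equal intervals. For $a\in[m']$, let $E_a$ be any random set of positions probed in the $a$th interval. For all large $n$,
\[
\E\sum_{a\le m'}\tr A_{E_a}^4\le C_t\,nD^2/\sqrt{m'} .
\]
\end{lemma}

\begin{proof}
Condition on a graph with $N\ge nD/3$ and degrees at most $2D$. The other graphs contribute $o(1)$. An interval has at most $h=tnD/m'$ probes. Fix its initial memory, and fix a vertex set $U$ with $|U|\le2tn/\sqrt{m'}$. Since the list is in random order, the distinct records that the interval probes are drawn uniformly without replacement. At most a fraction $12t/\sqrt{m'}$ of the edges meet $U$. By Hoeffding's inequality, at most $24th/\sqrt{m'}$ of the probed edges meet $U$, except with probability $e^{-\Omega(nD)}$. There are at most $2^{S+n}=e^{o(nD)}$ choices of the memory and of $U$, so the bound holds for all of them at once, with the same order of failure probability.

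Let $d_i$ be the degree of $i$ among the edges probed in the interval. The set $U=\{i:d_i\ge D/\sqrt{m'}\}$ has at most $2tn/\sqrt{m'}$ elements. Hence
\[
\sum_id_i^2\le\frac{2hD}{\sqrt{m'}}+2D\cdot\frac{48th}{\sqrt{m'}} .
\]
Finally, $\tr A_{E_a}^4$ is at most $2\sum_id_i^2$ plus eight times the number of $4$-cycles in the whole graph. That number has mean $O(D^4)=o(n)$.
\end{proof}

The following lemma is the main step. It replaces the blocks that probe $E$ by a small random sample of time, at an arbitrarily small loss of accuracy.

\begin{lemma}[Locality]\label{lem:local}
Fix an integer $h\ge0$ and $\eta,\epsilon\in(0,1)$. There are an integer $m_0$ and a law $\calJ$ on unions of intervals $[(a-1)/m_0,a/m_0]$ of total length at most $\eta$, depending only on $h,\eta,\epsilon,s,t$, such that the following holds whenever $m_0$ divides $m$ and $n$ is large.

Let $E$ be free for $\calF$, and let $J_0$ be a fixed union of blocks such that $\calF$ includes $\calR(J_0)$. Suppose that $\Pi$ shows each position of $E$ in at most $h$ batches outside $J_0$. Let $Z$ be $E$-invariant, and let $J\sim\calJ$ be independent of $(\xi,\text{the input},\calF,Z)$. Then
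\[
\big|\E\ip{Z}{A_E(\xi-\E[\xi\mid\calF,J,\calR(J)])}\big|\le\epsilon\,\big(nD\,\E\|Z\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, take $J=\emptyset$ and apply Lemma \ref{lem:base}. Let $h\ge1$, and normalize $\E\|Z\|^2=1$.

Cut time into $m'$ equal intervals, where $m'$ is large, and put $R=\lfloor\eta m'/2\rfloor$. Let $\calJ'$ be the law given by the induction hypothesis for $(h-1,\eta/(2m'),\epsilon/(3m'))$, and let $m_0$ be $m'$ times the corresponding integer. Independently draw $a_1,\dots,a_R$ uniformly from $[m']$, draw $J'_1,\dots,J'_R$ from $\calJ'$, and draw $U$ uniformly from $\{0,\dots,R-1\}$. Let $J_{(r)}$ be the union of the intervals $a_1,\dots,a_r$ and the sets $J'_1,\dots,J'_r$. We take $J=J_{(U)}$, which has length at most $\eta$. Write
\[
u_r=\E[\xi\mid\calF,J_{(r)},\calR(J_{(r)})].
\]

Partition $E$ into $E_0,E_1,\dots,E_{m'}$. The positions in $E_0$ have no recorded probe outside $J_0$. For $a\ge1$, those in $E_a$ have their first such probe in interval $a$. By Lemma \ref{lem:base}, applied conditionally on $J$, the set $E_0$ contributes $o(\sqrt{nD})$.

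Put $H_r=A_{E_{a_r}}$ and $\Delta_r=u_r-u_{r-1}$. The index $a_r$ is uniform and is independent of $(\xi,Z,u_{r-1},\calF)$. Therefore
\begin{align}
\E\ip{Z}{A_{E\setminus E_0}(\xi-u_U)}
&=\frac{m'}R\sum_{r=1}^R\E\ip{Z}{H_r(\xi-u_{r-1})}\notag\\
&=\frac{m'}R\sum_{r=1}^R\E\ip{Z}{H_r(\xi-u_r)}+\frac{m'}R\,\E\Big\langle Z,\sum_{r=1}^RH_r\Delta_r\Big\rangle .\label{eq:two}
\end{align}

For the first term, condition on $J_{(r-1)}$ and $a_r$. Add these intervals to $J_0$, and add their records to $\calF$. Each position of $E_{a_r}$ then has at most $h-1$ batches left outside $J_0$, and $Z$ is $E_{a_r}$-invariant. The induction hypothesis applies with the sample $J'_r$. It bounds the first term of \eqref{eq:two} by $(\epsilon/3)\sqrt{nD}$ in absolute value.

For the second term, condition on all $a_r$ and $J'_r$. The $H_r$ are then $\calF$-measurable and the $\Delta_r$ are martingale differences. Thus the vectors $H_r\Delta_r$ are orthogonal in $L^2$, and $\sum_r\E\|\Delta_r\|^2\le n$. Let $\theta=(m')^{-1/4}$, and let $H_r^+$ be the part of $H_r$ formed by the eigenvalues whose square exceeds $\theta D$. By conditional Jensen and Lemma \ref{lem:side}(a),
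\[
\E\|H_r^+\Delta_r\|^2\le\E\|H_r^+(\xi-u_{r-1})\|^2\le\frac{\E\|H_r^+\|_F^2}{s}\le\frac{\E\tr H_r^4}{s\theta D}.
\]
Together with Lemma \ref{lem:spread}, this gives
\[
\E\Big\|\sum_rH_r\Delta_r\Big\|^2\le\theta Dn+\frac R{m'}\cdot\frac{C_t\,nD^2}{s\theta D\sqrt{m'}}\le\theta\,(1+C_t/s)\,nD .
\]
Since $m'/R\le3/\eta$ for large $m'$, the second term of \eqref{eq:two} is at most $(\epsilon/3)\sqrt{nD}$ in absolute value once $m'$ is large in terms of $\eta,\epsilon,s,t$.
\end{proof}

We now complete the construction of Section \ref{sec:monitors}. Apply Lemma \ref{lem:local} with
\begin{equation}\label{eq:param}
h=L^3,\qquad\eta=L^{-8},\qquad\epsilon=L^{-6},
\end{equation}
take $m=m_0$, and draw the sample of each color from $\calJ$. This is not circular, since $m_0$ and $\calJ$ depend only on $L$ and $t$.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{The Sufficient Condition}

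Let $f_0\equiv1$, and let $f_1,\dots,f_h$ be step functions with finitely many rational values in $[0,1]$. Starting from $H^0\equiv0$, define
\[
Z_i^{r+1}=\sum_{l\sim i}f_r(H^r_{l\to i}),\qquad
H^{r+1}_{i\to j}=\delta\big(Z_i^{r+1}-f_r(H^r_{j\to i})-c_r\big),
\]
and output $v_i=f_h(\delta(Z_i^h-c_{h-1}))$. Only the sums $Z_i^r$ are stored. The values of $f_r$ on the two messages of an edge can be recomputed from the sums at its endpoints, by comparisons with $O(1)$ precomputed thresholds. So the algorithm makes $h$ linear-time scans and uses $O(n\log n)$ bits. It halts at once if $N>nD$.

Since $D^h=n^{o(1)}$, the labeled depth-$h$ neighborhood of a vertex can be coupled with a Poisson tree with probability $1-o(1)$, by the coupling lemma of \cite{HWX18}. In this tree, a vertex with label $x$ has a Poisson number of children with label $0$, of mean $(n-K)q$. It has an independent Poisson number with label $1$, of mean $Kp$ if $x=1$ and $Kq$ if $x=0$. Let $c_r$ be the mean of the root sum $Z^{r+1}$ given label $0$.

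We use induction on $r$ and the central limit theorem for compound Poisson sums. Given the label $x$, the next message converges in law to $\calN(x\kappa\E[x'f_r],\kappa\E[f_r^2])$. Here $f_r$ is evaluated at the limiting message of a vertex with label $x'\sim{\rm Bern}(\rho)$. The new signal-to-noise ratio is $\kappa\E[x'f_r]^2/\E[f_r^2]$. If $f_r$ approximates the posterior mean in $L^2$, this is arbitrarily close to $\kappa\psi$ of the previous ratio. For $h$ large, the limiting error is therefore at most $\rho-\psi(\gamma_-)+\epsilon$.

\subsection{The Necessary Condition}

From now on $L\to\infty$ with $n$, so slowly that all quantities that vanish as $n\to\infty$ for fixed $L$ still vanish. Implied constants do not depend on $L$.

Let $\calF$ be generated by $\Pi$, the samples of all monitors, $\ell_0$, the views at time $\tau$ of the first $\ell_0$ colors of monitor $0$, and $y^0_s$. For a main color $r$, let $\calF_r$ contain in addition the view of color $r$ at time $\tau$. Put
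\[
u=\E[\xi\mid\calF],\qquad u^r=\E[\xi\mid\calF_r].
\]
Note that $\ip{\ones}{u}=\ip{\ones}{u^r}=K$.

\begin{lemma}\label{lem:guide}
$\E\|u^r-u\|^2\le n/L$ for every $r\le M$, and $\Prob\{\kappa\|u\|^2>\gamma n\}\to0$.
\end{lemma}

\begin{proof}
The stopped transcript is unaffected by permuting the main colors and the colors of monitor $0$, together with their samples. So in the first claim we may replace color $r$ by the $(\ell_0+1)$st color of monitor $0$. The expectation is then the average of $L$ squared increments of a martingale in $[0,1]^n$, which is at most $n/L$.

For the second claim, we first show that $\Prob\{\tau=0\}\to0$. At time $0$, the data of a monitor are a randomized function of $N$, its side channel, and the marked edges of fewer than $L$ colors. Their mutual information with $\xi$ is
\[
O\big(\log n+sn+K^2q\delta^2L/M'\big)=O(n/L^2).
\]
The entropies of the coordinates of $\xi$ sum to the entropy of $\xi$ plus $O(\log n)$. Pinsker's inequality thus gives $\E\|\mu^a_0-(K/n)\ones\|^2=O(n/L^2)$. Since $\alpha>\rho^2$, we get $\Prob\{\tau=0\}=O(1/L)$.

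The times $\tau_0,\dots,\tau_L$ are exchangeable, so $\Prob\{\tau_0<\tau\}\le1/(L+1)$. Hence, with high probability, $\tau\ge1$ and $\|\mu^0_{\tau-1}\|^2<\alpha n$.

On the event $\{\tau=j+1\}$, the vector $u$ is determined by $(\calG^0_j,y^0_s)$ together with one symbol, the records of at most one batch, and the samples. A batch of records has $O((n/D)\log n)=o(n)$ bits. So $u$ lies in a list of $e^{o(n)}$ vectors determined by $(\calG^0_j,y^0_s)$. By Lemma \ref{lem:side}(b) and a union bound over the lists and over $j$, with high probability
\[
\ip{u}{\xi}/\|u\|\le\|\mu^0_{\tau-1}\|+o(\sqrt n)\le\sqrt{\alpha n}+o(\sqrt n).
\]
The event $\Omega=\{\kappa\|u\|^2>\gamma n\}$ belongs to $\calF$. Therefore
\[
\Prob(\Omega)\sqrt{\gamma n/\kappa}\le\E\big[\ones_\Omega\|u\|\big]=\E\big[\ones_\Omega\ip{u}{\xi}/\|u\|\big]\le\Prob(\Omega)\sqrt{\alpha n}+o(\sqrt n).
\]
By \eqref{eq:alpha}, $\Prob(\Omega)\to0$.
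\end{proof}

\paragraph{Reducing the genie's statistic}
For a main color $r$, let
\[
X_r=\delta\big(A_r\xi-(Kp/M')\ones\big),\qquad X=\sum_{r\le M}X_r .
\]
For $i\in C^*$, the variable $X_i$ is the genie's statistic. Its variance tends to $\sigma^2=\kappa\rho$. We shall replace it by a statistic of variance $\gamma$.

Let $E_r$ consist of the blank uncrowded positions of color $r$ that $\Pi$ shows in at most $L^3$ batches, and in no sample of a monitor or of a main color $r'<r$. Set $E_r=\emptyset$ if the transcript fails. Define
\[
W_r=2\delta\,\E_r\big[A_{E_r}(\xi-u^r)\big],
\]
where $\E_r$ averages over the marks of color $r$ given everything else.

Let $\beta$ be the smallest number in $[0,1]$ for which $w=\xi-\beta(\xi-u)$ satisfies $\kappa\|w\|^2=\gamma n$, or $\beta=0$ if there is none. By Lemma \ref{lem:guide} and $\gamma<\kappa\rho$, such a number exists with high probability. Define recursively
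\[
Y_{r,i}=X_{r,i}-\beta_{r,i}W_{r,i},\qquad
\beta_{r,i}=\beta\,\ones_{\{\sum_{r'<r}Y_{r',i}^2\le2\gamma\}},\qquad Y=\sum_{r\le M}Y_r .
\]
The indicator serves only to ensure uniform integrability.

Fix an integer $k$, and let $I$ be a uniformly random ordered $k$-tuple of distinct members of $C^*$.

\begin{lemma}\label{lem:qv}
For every $\theta\in\reals^k$, in probability,
\[
\sum_{r}\ip{\theta}{X_{r,I}}^2\to\sigma^2\|\theta\|^2,\qquad
\sum_{r}\ip{\theta}{Y_{r,I}}^2\to\gamma\|\theta\|^2,\qquad
\max_r\big(\|X_{r,I}\|+\|Y_{r,I}\|\big)\to0 .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:W}
\sum_r\E\|W_r-\delta A_r(\xi-u)\|^2=o(n).
\end{equation}
Let $E'_r$ be the set of blank positions of color $r$ outside $E_r$. Then
\[
A_{E_r}(\xi-u^r)=A^{\rm b}_r(\xi-u)+A^{\rm b}_r(u-u^r)-A_{E'_r}(\xi-u^r).
\]
Apply $2\delta\E_r$ to the three terms. The first gives $\delta A_r(\xi-u)$, with an error of $O(\delta^2D/M')=O(1/M)$ in each coordinate. The second contributes $O(n/L)$ to \eqref{eq:W}, by \eqref{eq:spec}, Lemma \ref{lem:guide} and $\ip{\ones}{u-u^r}=0$. For the third, \eqref{eq:param} and $T\le tnD$ give $\sum_r\E|E'_r|=O(nD/L^3)$. Lemma \ref{lem:side}(a), applied conditionally on the samples of the other main colors, bounds its contribution by $O(n/(sL^3))=O(n/L)$. This proves \eqref{eq:W}.

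Now put
\[
Y^0_r=X_r-\beta\delta A_r(\xi-u)=\delta\big(A_rw-(Kp/M')\ones\big),\qquad z_r=\ip{\theta}{Y^0_{r,I}},
\]
and let $\bar z$ be the average of the $z_r$. Condition on $\xi$, $I$, $w$, the list, and the set of positions with a main color. The colors of these positions are still i.i.d.\ uniform on $[M]$. With high probability there is no edge inside $I$. For an edge $e=\{i,l\}$ of a main color with $i\in I$, let $c_e=\delta\theta_iw_l$, where $\theta$ is indexed by $I$. Up to a constant that does not depend on $r$, $z_r$ is the sum of the $c_e$ of color $r$.

Let $Q=\sum_ec_e^2$. Under the conditioning, $\sum_r(z_r-\bar z)^2$ has mean $(1-1/M)Q$ and variance at most $2Q^2/M$. Also $\sum_r(z_r-\bar z)^4$ has mean $O(Q^2/M+\delta^2Q)$.

Apply the second bound in \eqref{eq:spec} to the vectors $(w_l^2)_l$ and $w$, which lie in $[0,1]^n$. The first application shows that $Q=\delta^2q\|w\|^2\|\theta\|^2+o(1)\to\gamma\|\theta\|^2$ in probability. The second shows that $\|\sum_rY^0_r\|=O(\sqrt n)$, because $\ip{\ones}{w}=K$ and $\delta K(p-q)=O(1)$. Hence $M\bar z^2\to0$ in probability. So $\sum_rz_r^2\to\gamma\|\theta\|^2$ and $\max_r|z_r|\to0$.

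By \eqref{eq:W}, the same holds with $X_r-\beta W_r$ in place of $Y^0_r$. Taking $\theta$ to be a coordinate vector shows that, with high probability, $\beta_{r,i}=\beta$ for all $r$ and all $i\in I$. This proves the claims for $Y$. The claims for $X$ follow from the same computation with $w=\xi$.
\end{proof}

If an alarm occurs, let $\mu$ be the estimate $\mu^a_\tau$ of the first monitor $a\ge1$ with $\tau_a=\tau$. Define
\[
V_I=\ones_{\{\text{alarm}\}}\prod_{i\in I}\frac{\mu_i}{\|\mu\|/\sqrt n}\ \in\ [0,\alpha^{-k/2}].
\]

\begin{lemma}\label{lem:cf}
For every bounded measurable $\varphi$ and every $\theta\in\reals^k$,
\[
e^{\sigma^2\|\theta\|^2/2}\,\E\big[\varphi(V_I)e^{\ii\ip{\theta}{X_I}}\big]
-e^{\gamma\|\theta\|^2/2}\,\E\big[\varphi(V_I)e^{\ii\ip{\theta}{Y_I}}\big]\to0 .
\]
\end{lemma}

\begin{proof}
For $0\le r\le M$, let
\[
P_r=\prod_{r'\le r}\big(1+\ii\ip{\theta}{Y_{r',I}}\big)\prod_{r'>r}\big(1+\ii\ip{\theta}{X_{r',I}}\big).
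\]
By the definition of $\beta_{r,i}$, the squared modulus of $P_r$, or of any of its subproducts, is at most
\[
\prod_{i\in I}\Big[e^{2\gamma\|\theta\|^2}\big(1+\|\theta\|^2\max_rY_{r,i}^2\big)\prod_r\big(1+\|\theta\|^2X_{r,i}^2\big)\Big].
\]
This has bounded expectation. Indeed, for fixed $L$, the $X_{r,i}$ converge with all moments to independent $\calN(0,\sigma^2/M')$ variables. Also, Lemma \ref{lem:side}(a) gives $\sum_r\E|W_{r,i}|^d=O(M(Ms)^{-d/2})=O(1)$ for $i\in I$ and every fixed $d\ge4$. So all these products are bounded in $L^2$.

Consecutive products differ in one factor, and $Y_{r,i}-X_{r,i}=-\beta_{r,i}W_{r,i}$. Averaging over $I$ gives
\[
\E[\varphi(V_I)(P_r-P_{r-1})]=\frac1K\,\E\sum_iZ_iW_{r,i},
\]
for a complex vector $Z$ with $\E\|Z\|^2=O(n)$. This vector is a function of $\xi$, $u$, the data of monitors $1,\dots,L$, the $X_{r'}$ with $r'\ne r$, and the $W_{r'}$ with $r'<r$. Given $\Pi$, none of these involves a record in $E_r$, by the definition of $E_r$. So $Z$ is $E_r$-invariant. It also involves neither the marks nor the sample of color $r$.

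We may therefore remove $\E_r$ from $W_r$ and apply Lemma \ref{lem:local} to the real and imaginary parts of $Z$. We take $J_0=\emptyset$ and let $J$ be the sample of color $r$. The observer consists of $\calF$, the samples of the earlier main colors, and the positions, marks and records of color $r$. The posterior mean in that lemma is then $u^r$. We obtain
\[
|\E[\varphi(V_I)(P_r-P_{r-1})]|=O\big(K^{-1}\delta L^{-6}n\sqrt D\big)=O(L^{-6}).
\]
Summing over $r\le M=L^5$ gives $\E[\varphi(V_I)(P_M-P_0)]\to0$.

Finally, $1+\ii z=\exp(\ii z+z^2/2+O(|z|^3))$ for small real $z$. By Lemma \ref{lem:qv},
\[
P_0-e^{\ii\ip{\theta}{X_I}+\sigma^2\|\theta\|^2/2}\to0,\qquad
P_M-e^{\ii\ip{\theta}{Y_I}+\gamma\|\theta\|^2/2}\to0
\]
in probability. The $L^2$ bounds turn this into convergence in $L^1$.
\end{proof}

\begin{proof}[Proof of the Necessary Part of Theorem \ref{thm}]
We show that
\begin{equation}\label{eq:alarm}
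\limsup_{n\to\infty}\Prob\{\text{alarm}\}\le(\psi(\gamma)/\alpha)^{k/2}.
\end{equation}

The vector $X_I$ converges in law to $\calN(0,\sigma^2{\rm Id})$. Lemma \ref{lem:cf} with $\varphi=1$ then shows that $Y_I$ converges to $\calN(0,\gamma\,{\rm Id})$. Pass to a subsequence on which the upper limit in \eqref{eq:alarm} is attained and $(V_I,X_I,Y_I)$ converges in law to some $(V,X_\infty,Y_\infty)$. For continuous $\varphi$, Lemma \ref{lem:cf} becomes an identity between entire functions of $\theta$. Put $\theta=-\ii(x-\ones)$, where $x\in\{0,1\}^k$. This gives
\begin{equation}\label{eq:tilt}
\E\big[\varphi(V)e^{\ip{x-\ones}{X_\infty}-\sigma^2\|x-\ones\|^2/2}\big]
=\E\big[\varphi(V)e^{\ip{x-\ones}{Y_\infty}-\gamma\|x-\ones\|^2/2}\big].
\end{equation}

Let $\E_x$ denote expectation when $C^*$ and $I$ are drawn as before, but the data are generated with $\xi_I$ changed from $\ones$ to $x$. The program and the monitors use the same functions as before. The variable $V_I$ depends on $\xi$ only through $I$, the colored graph, the marks of the monitors' colors, and the side channels. The likelihood ratio of these data, for $x$ against $\ones$, has bounded second moment, because $Kq\delta^2=O(1)$. The monitors' colors and side channels contribute a factor that tends to one, because $L^2/M\to0$ and $sL\to0$. Expanding $\log(1+\delta)$ in the remaining binomial factors shows that the ratio is
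\[
\exp\big(\ip{x-\ones}{X_I}-\sigma^2\|x-\ones\|^2/2+o(1)\big)
\]
in probability. Hence $\E_x\varphi(V_I)$ converges to the common value in \eqref{eq:tilt}.

Now let $x$ have the law $\pi={\rm Bern}(\rho)^{\otimes k}$. The right side of \eqref{eq:tilt} says that the limiting joint law of $(x,V_I)$ arises as follows. One observes $\gamma\ones+Y_\infty$, which has law $\calN(\gamma x,\gamma\,{\rm Id})$ given $x$, and passes it through a channel that does not depend on $x$. By the Cauchy--Schwarz inequality and the definition of $\psi$,
\begin{equation}\label{eq:cs}
\lim\rho^k\,\E V_I\le\psi(\gamma)^{k/2}\Big(\lim\sum_x\pi(x)\,\E_xV_I^2\Big)^{1/2}.
\end{equation}

The last factor is at most one. To see this, let $F_x=n^{-k}\sum_{I'\in[n]^k}V_{I'}^2\ones_{\{\xi_{I'}=x\}}$, so that $\sum_xF_x\le1$. Up to $o(1)$, the quantity $\pi(x)\E_xV_I^2$ is the mean of $F_x$ for a uniform community of size $K-k+\sum_ix_i$. Adding one uniformly chosen vertex to the community changes this mean by $o(1)$. Indeed, for fixed data, $F_x$ changes by $O(1/n)$. The likelihood ratio of the data is an average of $\Theta(n)$ conditionally independent variables with mean one and bounded variance, so it tends to one in $L^2$. Thus $\sum_x\pi(x)\E_xV_I^2\le1+o(1)$.

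On the other hand, by Lemma \ref{lem:side}(b), with high probability $\ip{\mu^a_j}{\xi}\ge\|\mu^a_j\|^2-n^{2/3}$ for all $a$ and $j$. Therefore
\[
\rho^k\,\E V_I=\E\Big[\ones_{\{\text{alarm}\}}\Big(\frac{\ip{\mu}{\xi}}{\|\mu\|\sqrt n}\Big)^k\Big]+o(1)\ge\alpha^{k/2}\,\Prob\{\text{alarm}\}-o(1).
\]
Together with \eqref{eq:cs}, this proves \eqref{eq:alarm}. Since $k$ is arbitrary and $\psi(\gamma)<\alpha$, the probability of an alarm tends to zero.

So with high probability the estimate $\mu^1_{\rm end}$ of monitor $1$ at the end of the full transcript satisfies $\|\mu^1_{\rm end}\|^2<\alpha n$. Unless the transcript fails, it determines the output $v$. Lemma \ref{lem:side}(b) gives $\ip{v}{\xi-\mu^1_{\rm end}}=o(n)$ in probability. Hence $\ip{v}{\xi}\le\|v\|\sqrt{\alpha n}+o(n)$ with high probability. Letting $\alpha$ approach $\psi(\gamma_+)$ proves \eqref{eq:main}. The bound on the mean-square error follows from $\|v-\xi\|^2=K-2\ip{v}{\xi}+\|v\|^2$.
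\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:side}}\label{app:side}

(a) Since $\xi=(y_s-B_s)/s$, we have $\xi-u=-(B_s-\E[B_s\mid\calG,y_s])/s$. Subtracting a conditional mean does not increase an $L^2$ norm, and at most doubles an $L^d$ norm. Both bounds follow because $B_s\sim\calN(0,s\,{\rm Id})$ given $\calG$.

(b) Let $m_z=\E[\xi\mid\calG,y_{[0,z]}]$. By the innovation theorem of filtering theory, $\widetilde B_z=y_z-\int_0^zm_{z'}\,dz'$ is a standard Brownian motion for the filtration $\sigma(\calG,y_{[0,z]})$. We have
\[
s(\xi-\mu)=(\widetilde B_{2s}-\widetilde B_s)-(B_{2s}-B_s).
\]
Each bracket is $\calN(0,s\,{\rm Id})$ given $(\calG,y_s)$, so the first bound follows from the Cauchy--Schwarz inequality. Next,
\[
\ip{\mu}{\xi}-\frac1s\int_s^{2s}\|m_z\|^2dz=\frac1s\int_s^{2s}\ip{m_z}{d\widetilde B_z}-\frac1s\int_s^{2s}\ip{m_z}{dB_z}.
\]
Each stochastic integral is a martingale, in its own filtration, with quadratic variation at most $sn$. It deviates by $sn^{2/3}/2$ in a given direction with probability at most $e^{-sn^{1/3}/8}$. Finally, $s^{-1}\int_s^{2s}\|m_z\|^2dz\ge\|\mu\|^2$ by convexity.

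\section{Proof of Corollary \ref{cor}}\label{app:cor}

Let $\Lambda=e^{\gamma/2+\sqrt\gamma g}$ with $g\sim\calN(0,1)$. Bayes' formula gives
\[
\kappa\psi(\gamma)=\lambda\,\E\frac{\Lambda}{1-\rho+\rho\Lambda}\le\frac{\lambda e^\gamma}{1-\rho}.
\]
If $\rho<1-e\lambda$, then $\kappa\psi(1)<1$. So $\gamma_+\le1$ and $\psi(\gamma_+)\le e\rho^2/(1-\rho)$. The second claim follows from \eqref{eq:main}, applied to the indicator of $\widehat C$, and from $\sqrt e<2$.

Now let $\lambda>1/e$ and $\epsilon'\in(0,1)$. Choose $\Gamma$ so that $\Prob\{\Lambda\ge e^{\gamma/4}\}\ge1-\epsilon'/2$ and $e^{-\gamma/4}\le\epsilon'\lambda/(4\gamma)$ for all $\gamma\ge\Gamma$. As $\rho\to0$, the function $\kappa\psi(\gamma)$ converges uniformly on $[0,\Gamma]$ to $\lambda e^\gamma$, which exceeds $\gamma$. For $\Gamma\le\gamma\le(1-\epsilon')\lambda/\rho$,
\[
\kappa\psi(\gamma)\ge\frac{\lambda(1-\epsilon'/2)}{e^{-\gamma/4}+\rho}\ge\frac{1-\epsilon'/2}{1-3\epsilon'/4}\,\gamma>\gamma .
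\]
Thus, for small $\rho$, we have $\psi(\gamma_-)=\gamma_-/\kappa\ge(1-\epsilon')\rho$. Theorem \ref{thm} gives an output with $\E\|v-\xi\|^2\le2\epsilon'K$ for large $n$. Then $\widehat C=\{i:v_i\ge1/2\}$ satisfies $\E|\widehat C\triangle C^*|\le8\epsilon'K$.

\end{document}
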